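\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\allowdisplaybreaks
\title[Estimation by a single Bernoulli potential]{Estimation of expected resolvent trace by a single Bernoulli potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\Delta$ be the Laplacian of a graph with $n$ vertices. We show that there is one diagonal matrix $D$ with entries $\pm1$ such that, for all $\lambda>0$ and $z\in\C\setminus[-\lambda,\infty)$, the normalized trace of $(\lambda D-\Delta-zI)^{-1}$ is within $C(\lambda,z)/n$ of its average over all such $D$. The constant does not depend on the graph, and the rate is optimal. If $-\Delta$ is replaced by an arbitrary real symmetric matrix of norm at most $1$, then for $\lambda=1$ the optimal worst-case error on the circle $|z|=3$ is of order $(\log n)/n$.
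\end{abstract}
\maketitle

Let $f:\{-1,1\}^{n}\to\R$ and let $\E f$ be its average. Suppose that
\begin{equation}\label{lip}
|f(\epsilon)-f(\sigma)|\leq\frac{c}{n}\quad\text{whenever $\epsilon$ and $\sigma$ differ in one coordinate.}
\end{equation}
The value of $f$ at a random point is typically within $O(c/\sqrt{n})$ of $\E f$ \cite{McDiarmid}. A well chosen point does better: on a path from a minimum of $f$ to a maximum, some value is within $c/n$ of $\E f$. This gain can disappear when one point has to serve two functions. If $f_{1}(\epsilon)=\frac{1}{n}\sum_{i}\epsilon_{i}$ and $f_{2}=|f_{1}|$, then at every point one of the two errors is at least $\frac{1}{2}\E f_{2}$, which is of order $1/\sqrt{n}$.

Boedihardjo \cite{Boedihardjo} showed that if $f$ satisfies (\ref{lip}) and has nonnegative Fourier coefficients, then an average of $f$ over $p^{2}$ suitable points is verifiably within $5c/p$ of $\E f$. His main example is the normalized trace of the resolvent of the random Schr\"odinger operator $\lambda D_{\epsilon}-\Delta$ at an energy below $-\lambda$. Here $D_{\epsilon}$ is the diagonal matrix with entries $\epsilon_{1},\ldots,\epsilon_{n}$, and $\Delta$ is the adjacency matrix minus the degree matrix of a graph with $n$ vertices.

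In this paper, we ask how accurate a single potential $\epsilon$ can be if it has to serve all energies and all couplings at once. We show that every graph has a potential $\epsilon$ such that
\begin{equation}\label{main}
\Big|\tr[(\lambda D_{\epsilon}-\Delta-zI)^{-1}]-\E\tr[(\lambda D-\Delta-zI)^{-1}]\Big|\leq\frac{C(\lambda,z)}{n}
\end{equation}
for all $\lambda>0$ and $z\in\C\setminus[-\lambda,\infty)$, where $D$ has independent uniform signs on its diagonal and $\tr=\frac{1}{n}\Tr$. The function $C$ is locally bounded and is the same for all graphs. The degrees need not be bounded, the edges may carry nonnegative weights, and the real part of $z$ may lie inside the spectrum. The rate $1/n$ is optimal for each $\lambda$ and $z$. (See Example \ref{exgraph}.) For the eigenvalue distribution function itself, there are graphs on which every potential has uniform error at least $c/\sqrt{n}$. (See Example \ref{expaley}.)

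The proof of (\ref{main}) uses the positivity of the walk expansion of the resolvent, on which the examples in \cite{Boedihardjo} also rest. Without this positivity one can lose a logarithm, but no more. If $-\Delta$ is replaced by any real symmetric matrix, then for a given $\lambda>0$ and a given compact set of nonreal $z$, some potential has error $O((\log n)/n)$. Moreover, for large $n$,
\begin{equation}\label{log}
\sup_{A}\;\min_{\epsilon}\;\max_{|z|=3}\Big|\tr[(A+D_{\epsilon}-zI)^{-1}]-\E\tr[(A+D-zI)^{-1}]\Big|\asymp\frac{\log n}{n},
\end{equation}
where $A$ runs over the real symmetric $n\times n$ matrices with $\|A\|\leq1$. (See Example \ref{exmatrix}.) Finally, for any $m$ functions that satisfy (\ref{lip}) and have nonnegative Fourier coefficients, there is one point at which all the errors are $O(cm^{2}(\log n)/n)$. (See Example \ref{exfourier}.) All these are existence results; we make no claim about the cost of finding $\epsilon$.

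Replacing a random alloy by one designed configuration is the method of special quasirandom structures of Zunger, Wei, Ferreira and Bernard \cite{Zunger}, who match a few short range correlations. Le Bris, Legoll and Minvielle \cite{LeBris} adapted it to stochastic homogenization. In that setting, Fischer \cite{Fischer} proved that selecting a sample according to a fixed list of statistics essentially removes the fraction of the variance that these statistics explain. We know of no earlier bound such as (\ref{main}) or (\ref{log}). The rounding of coordinates along linear dependences used below is due to Beck and Fiala \cite{Beck} and to B\'ar\'any and Grinberg \cite{Barany}. Rocha Avila, Rohwedder and Wennmann \cite{Avila} use this kind of rounding for multilinear extensions of coverage functions, on sets of coordinates where the extensions are linear, in order to balance color classes against each other.

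Throughout, $[n]=\{1,\ldots,n\}$ and $\|u\|_{K}=\sup_{K}|u|$. For $x\in[-1,1]^{n}$, we write $\E_{x}$ for the expectation when $\epsilon_{1},\ldots,\epsilon_{n}$ are independent signs with means $x_{1},\ldots,x_{n}$. A function $f$ on $\{-1,1\}^{n}$ is extended to $[-1,1]^{n}$ by $f(x)=\E_{x}f$. The extension is affine in each variable, $f(0)=\E f$, and the partial derivative $\partial_{i}f$ does not depend on $x_{i}$. The derivatives at $x$ are the $\E_{x}$-averages of the derivatives at the vertices. An index $i$ is \emph{fractional} if $|x_{i}|<1$. Our main result is the following.

\begin{theorem}\label{thm1}
Let $\Omega\subset\C^{d}$ be open and connected, let $B\subset\Omega$ be a closed ball of positive radius, let $M:\Omega\to[1,\infty)$ be continuous and let $\beta>0$. Let $f_{\zeta}:\{-1,1\}^{n}\to\C$ depend holomorphically on $\zeta\in\Omega$. Suppose that there are $w_{ij}(\zeta,\epsilon)=w_{ji}(\zeta,\epsilon)\geq0$, for $i\neq j$, which are continuous in $\zeta$ and have the following properties.
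\begin{enumerate}[\upshape(i)]
\item $|\partial_{i}f_{\zeta}(\epsilon)|\leq M(\zeta)$ and $\sum_{j\neq i}w_{ij}(\zeta,\epsilon)^{2}\leq M(\zeta)$ for all $i,\zeta,\epsilon$.
\item If $\sigma,\epsilon\in\{-1,1\}^{n}$ agree outside $S\subset[n]$, then for all $\zeta$,
\[\Big|f_{\zeta}(\sigma)-f_{\zeta}(\epsilon)-\sum_{i\in S}(\sigma_{i}-\epsilon_{i})\partial_{i}f_{\zeta}(\epsilon)\Big|\leq\sum_{i\neq j\in S}w_{ij}(\zeta,\epsilon)^{2}.\]
\item There are numbers $b_{ij}$, with $\sum_{j\neq i}b_{ij}\leq\beta$ for all $i$, such that $w_{ij}(\zeta,\epsilon)\leq b_{ij}$ for all $\zeta\in B$ and all $\epsilon$.
\end{enumerate}
Then there exists $\epsilon\in\{-1,1\}^{n}$ such that for every compact $K\subset\Omega$,
\[\sup_{\zeta\in K}|f_{\zeta}(\epsilon)-\E f_{\zeta}|\leq C_{K},\]
where $C_{K}$ depends only on $K,\Omega,B,M,\beta$.
\end{theorem}

\begin{remark}
We move from $0$ to a vertex, a few coordinates at a time. When $k$ indices are fractional, (i) and (ii) allow a step with error $1/k$, up to logarithms. This just fails to be summable. On $B$, condition (iii) improves the error to $1/k^{2}$. Analytic continuation carries a part of this gain to every compact set, and any power gain is enough.
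\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first recall two facts about holomorphic functions $u$ on $\Omega$. Let $\varphi(\zeta)=\pi^{-d}e^{-|\zeta|^{2}}/M(\zeta)$, so that $\int_{\Omega}M\varphi\leq1$. By the mean value inequality, for every compact $K'\subset\Omega$,
\begin{equation}\label{mean}
\|u\|_{K'}\leq C_{K'}\int_{\Omega}|u|\varphi.
\end{equation}
Next, let $B'$ be the closed ball with the same center $\zeta_{0}$ as $B$ and half the radius. For every compact $K\subset\Omega$, there are $\theta\in(0,1)$ and a compact set $K'$, with $K\cup B\subset K'\subset\Omega$, such that
\begin{equation}\label{prop}
\|u\|_{K}\leq\|u\|_{B'}^{\theta}\|u\|_{K'}^{1-\theta}.
\end{equation}
Indeed, take a compact connected $K_{0}\subset\Omega$ containing $K\cup B$. Take $r>0$, less than the radius of $B'$, such that the closed $4r$-neighborhood $K'$ of $K_{0}$ lies in $\Omega$. For $a\in K_{0}$, the three circles theorem on complex lines through $a$ gives $\|u\|_{B(a,2r)}^{2}\leq\|u\|_{B(a,r)}\|u\|_{K'}$. For some $\ell\geq1$, every point of $K_{0}$ can be reached from $\zeta_{0}$ in $\ell$ steps of length at most $r$ within $K_{0}$. So (\ref{prop}) holds with $\theta=2^{-\ell}$.

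Let $N_{k}=\lceil\log^{2}k\rceil$ and $s_{k}=2N_{k}^{d}+1$. Choose $k_{0}\geq2$ such that $s_{k}\leq k$ for all $k\geq k_{0}$. Suppose that $x\in[-1,1]^{n}$ has exactly $k\geq k_{0}$ fractional indices. We construct, without reference to $K$, a point $y$ with fewer fractional indices.

Let $W_{ij}=\int_{\Omega}(\E_{x}w_{ij}^{2})\varphi$. By (i), $\sum_{j\neq i}W_{ij}\leq1$. Averaging over all sets of $s_{k}$ fractional indices, we find one such set $S$ with
\begin{equation}\label{choice}
\sum_{i\neq j\in S}(W_{ij}+b_{ij})\leq\frac{s_{k}(s_{k}-1)}{k(k-1)}\,k(1+\beta)\leq\frac{(1+\beta)s_{k}^{2}}{k}=:\delta_{k}.
\end{equation}
For $v\in\R^{S}$, the requirement that all Taylor coefficients of $\sum_{i\in S}v_{i}\partial_{i}f_{\zeta}(x)$ at $\zeta_{0}$ of total degree less than $N_{k}$ vanish consists of at most $2N_{k}^{d}<s_{k}$ real homogeneous linear equations. So it has a solution $v\neq0$. Move from $x$ in the direction $v$ until a coordinate in $S$ first reaches $\pm1$, and call the resulting point $y$. Write
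\[f_{\zeta}(y)-f_{\zeta}(x)=L(\zeta)+E(\zeta),\quad\text{where }L(\zeta)=\sum_{i\in S}(y_{i}-x_{i})\partial_{i}f_{\zeta}(x).\]

Now fix $K$ and take $K'$ and $\theta$ from (\ref{prop}). By (i), $\|L\|_{K'}\leq Cs_{k}$. By the Schwarz lemma, $\|L\|_{B'}\leq2^{-N_{k}}\|L\|_{B}$. Hence
\begin{equation}\label{Lbound}
\|L\|_{K}\leq Cs_{k}2^{-\theta N_{k}}.
\end{equation}
To bound $E$, let $\epsilon$ have independent coordinates with means $x_{i}$. Obtain $\sigma$ by replacing $\epsilon_{i}$, for $i\in S$, with new independent signs of means $y_{i}$. Since $\partial_{i}f_{\zeta}(\epsilon)$ is independent of $(\epsilon_{i},\sigma_{i})$, taking expectations in (ii) gives
\[|E(\zeta)|\leq\sum_{i\neq j\in S}\E_{x}w_{ij}(\zeta,\epsilon)^{2}.\]
By (\ref{mean}) and (\ref{choice}), $\|E\|_{K'}\leq C\delta_{k}$. By (iii) and (\ref{choice}), $\|E\|_{B}\leq\sum_{i\neq j\in S}b_{ij}^{2}\leq\delta_{k}^{2}$. So (\ref{prop}) gives
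\begin{equation}\label{Ebound}
\|E\|_{K}\leq C\delta_{k}^{1+\theta}.
\end{equation}

Start from $x=0$ and repeat this step until fewer than $k_{0}$ indices are fractional. Let $\epsilon$ be a vertex nearest to the last point. Each value of $k$ occurs at most once, so by (\ref{Lbound}), (\ref{Ebound}) and (i),
\[\sup_{\zeta\in K}|f_{\zeta}(\epsilon)-f_{\zeta}(0)|\leq C\sum_{k=k_{0}}^{\infty}\big(s_{k}2^{-\theta N_{k}}+\delta_{k}^{1+\theta}\big)+k_{0}\|M\|_{K}.\]
The series converges, and the right hand side depends only on $K,\Omega,B,M,\beta$.
\end{proof}

\begin{example}\label{exgraph}
Let $J\subset\R$ be a closed interval, possibly unbounded, and let $A$ be a real symmetric $n\times n$ matrix with spectrum in $J$. For $\zeta=(\lambda,z)\in\C^{2}$, let $\eta$ be the distance from $z$ to $J+[-1,1]\lambda$. Let $\Omega_{J}=\{\zeta:\eta>0\}$. This open set is connected if $J\neq\R$, since one can shrink $\lambda$ to $0$ within it and $\C\setminus J$ is connected. For $\zeta\in\Omega_{J}$, define
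\[R_{\epsilon}=(A+\lambda D_{\epsilon}-zI)^{-1}\quad\text{and}\quad f_{\zeta}(\epsilon)=\Tr R_{\epsilon}.\]
The numerical range of $A+\lambda D_{\epsilon}$ lies in $J+[-1,1]\lambda$, so $R_{\epsilon}$ exists and $\|R_{\epsilon}\|\leq1/\eta$. We verify (i) and (ii) for every such $A$, by the usual $T$-matrix expansion of scattering theory.

Suppose that $\sigma$ and $\epsilon$ agree outside $S$. Let $P:\C^{n}\to\C^{S}$ be the restriction map and let $\Lambda$ be the diagonal matrix with entries $\lambda(\sigma_{i}-\epsilon_{i})$, $i\in S$. Put
\[X=PR_{\epsilon}P^{*},\qquad Y=PR_{\epsilon}^{2}P^{*},\qquad T=\Lambda-\Lambda PR_{\sigma}P^{*}\Lambda.\]
Then $\|T\|\leq\tau:=2|\lambda|+4|\lambda|^{2}/\eta$. By the resolvent identity, $R_{\sigma}=R_{\epsilon}-R_{\epsilon}P^{*}TPR_{\epsilon}$ and $(I+\Lambda X)(I-\Lambda PR_{\sigma}P^{*})=I$. Thus
\begin{equation}\label{Tmatrix}
f_{\zeta}(\sigma)-f_{\zeta}(\epsilon)=-\Tr(TY)\quad\text{and}\quad T=(I+\Lambda X)^{-1}\Lambda.
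\end{equation}
Split $X=X_{0}+X_{1}$ and $Y=Y_{0}+Y_{1}$ into diagonal and off-diagonal parts. Applying the above to each one-point subset of $S$, we see that the diagonal matrix $T_{0}=(I+\Lambda X_{0})^{-1}\Lambda$ exists, that $\|T_{0}\|\leq\tau$, and that
\[(\sigma_{i}-\epsilon_{i})\partial_{i}f_{\zeta}(\epsilon)=-(T_{0})_{ii}Y_{ii}.\]
In particular, $|\partial_{i}f_{\zeta}|\leq\tau/\eta^{2}$, and by (\ref{Tmatrix}) the left hand side of (ii) equals $|\Tr((T-T_{0})Y)|$. Since $T_{0}-T=T_{0}X_{1}T=TX_{1}T_{0}$, we have
\[T-T_{0}=-T_{0}X_{1}T_{0}+T_{0}X_{1}TX_{1}T_{0}.\]
The first term has zero diagonal. Therefore, in terms of Hilbert--Schmidt norms,
\[|\Tr((T-T_{0})Y)|\leq\tau^{2}\|X_{1}\|_{2}\|Y_{1}\|_{2}+\tau^{3}\eta^{-2}\|X_{1}\|_{2}^{2}.\]
So (ii) holds with
\[w_{ij}=\kappa\big(|(R_{\epsilon})_{ij}|+|(R_{\epsilon}^{2})_{ij}|\big),\quad\text{where }\kappa=(\tau^{2}+\tau^{3}\eta^{-2})^{1/2}.\]
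These weights are symmetric because $R_{\epsilon}$ equals its transpose. The Euclidean norm of a row is at most the operator norm, so (i) holds with
\[M=1+\tau\eta^{-2}+2\kappa^{2}(\eta^{-2}+\eta^{-4}).\]

Now let $A=-\Delta=D_{G}-A_{G}$, where $A_{G}$ and $D_{G}$ are the adjacency and degree matrices of a graph $G$ with nonnegative edge weights. Take $J=[0,\infty)$ and let $B$ be the closed unit ball centered at $(0,-3)$. For $\zeta\in B$, the diagonal matrix $F=D_{G}+\lambda D_{\epsilon}-zI$ satisfies $|F_{ii}|\geq(D_{G})_{ii}+1$. Hence the entries of $R_{\epsilon}=\sum_{m\geq0}(F^{-1}A_{G})^{m}F^{-1}$ are bounded in absolute value by those of
\[Q=\sum_{m\geq0}((D_{G}+I)^{-1}A_{G})^{m}(D_{G}+I)^{-1}=(I-\Delta)^{-1}.\]
Both series converge, as the row sums of $(D_{G}+I)^{-1}A_{G}$ are less than $1$. Since $\Delta$ annihilates constants, every row of $Q$ sums to $1$. So (iii) holds with $b_{ij}=\|\kappa\|_{B}(Q+Q^{2})_{ij}$ and $\beta=2\|\kappa\|_{B}$. None of $\Omega_{J},B,M,\beta$ depends on $G$, so Theorem \ref{thm1} gives (\ref{main}). The functions in the first example of \cite{Boedihardjo} correspond to $z=-\lambda-\gamma$ with $\gamma>0$.

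If $\|\Delta\|\leq\rho$, we may take $J=[0,\rho]$ instead. By Cauchy's formula, one potential $\epsilon$ then satisfies
\[|\tr h(\lambda D_{\epsilon}-\Delta)-\E\tr h(\lambda D-\Delta)|\leq\frac{C(\rho,\lambda,h)}{n}\]
for all $\lambda>0$ and all $h$ holomorphic near the interval $[-\lambda,\rho+\lambda]$.

The rate in (\ref{main}) cannot be improved. If $G$ has no edges, the left hand side equals $\frac{\lambda}{n|\lambda^{2}-z^{2}|}|\sum_{i}\epsilon_{i}|$, and $|\sum_{i}\epsilon_{i}|\geq1$ when $n$ is odd. The same formula shows that a random potential can have error of order $1/\sqrt{n}$.
\end{example}

\begin{example}\label{expaley}
Resolvents cannot be replaced by indicators of intervals. Let $\lambda>0$, let $n\equiv1\pmod4$ be a large prime and let $G$ be the Paley graph on $\mathbb{Z}/n\mathbb{Z}$. The characters are eigenvectors of $-\Delta$. The trivial one has eigenvalue $0$, and each of the eigenvalues $\mu_{\pm}=(n\pm\sqrt{n})/2$ belongs to $(n-1)/2$ characters. By Chebotar\"ev's theorem (see \cite{Tao}), all minors of the Fourier matrix of prime order are nonzero. So in the span of $k$ characters, the functions supported on a given set of size $p$ form a subspace of dimension $(k+p-n)_{+}$.

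Let $s=\sum_{i}\epsilon_{i}$. Since $\mu_{+}I+\Delta$ and $I-D_{\epsilon}$ are positive semidefinite, the eigenspace of $\lambda D_{\epsilon}-\Delta$ for $\mu_{+}+\lambda$ is the intersection of their kernels. Its dimension is $\frac{1}{2}(s-1)_{+}$. After the rank one perturbation that moves the eigenvalue $0$ of $-\Delta$ to $\mu_{-}$, the same argument applies at the bottom of the spectrum. So the multiplicity of $\mu_{-}-\lambda$ is within $1$ of $\frac{1}{2}(1-s)_{+}$.

Both multiplicities have expected value of order $\sqrt{n}$, but for every $\epsilon$, one of them is at most $1$. Hence, for every $\epsilon$, the normalized eigenvalue distribution function of $\lambda D_{\epsilon}-\Delta$ differs somewhere from its expected value by at least $c/\sqrt{n}$, where $c>0$ is a universal constant.
\end{example}

Without (iii), the steps in the proof of Theorem \ref{thm1} lose several logarithms. To lose only one, we move all coordinates at once and finish in $O(\log\log n)$ steps.

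\begin{theorem}\label{thm2}
Let $n\geq2$, let $\Omega\subset\C$ be open and let $M:\Omega\to[1,\infty)$ be continuous. Suppose that $f_{\zeta}$ and $w_{ij}$ are as in Theorem \ref{thm1}, except that only {\upshape(i)} and {\upshape(ii)} are assumed. Then for every compact $K\subset\Omega$, there exists $\epsilon\in\{-1,1\}^{n}$ such that
\[\sup_{\zeta\in K}|f_{\zeta}(\epsilon)-\E f_{\zeta}|\leq C\log n,\]
where $C$ depends only on $K,\Omega,M$.
\end{theorem}

\begin{remark}\label{remMaurer}
We use the following inequality of Maurer \cite[Theorem 13]{Maurer}. Let $Z$ be a function of independent random variables and let $Z_{j}$ be its infimum over the $j$th variable. If $a\geq1$, $Z-Z_{j}\leq1$ for all $j$, and $\sum_{j}(Z-Z_{j})^{2}\leq aZ$, then for $t>0$,
\[\mathbb{P}(|Z-\E Z|>t)\leq2\exp\Big(-\frac{t^{2}}{2a\E Z+at}\Big).\]
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $V(x)=\sum_{i}(1-x_{i}^{2})$. Suppose that $g:\{-1,1\}^{n}\to\R^{m}$ satisfies, in the Euclidean norm,
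\begin{equation}\label{smooth}
\|\partial_{i}g(\epsilon)\|\leq1\quad\text{and}\quad\sum_{j}\|\partial_{i}\partial_{j}g(\epsilon)\|\leq1\quad\text{for all $i$ and $\epsilon$.}
\end{equation}
We claim that for every $x\in[-1,1]^{n}$, there is $y\in[-1,1]^{n}$ such that
\begin{equation}\label{claim}
\|g(y)-g(x)\|\leq C_{0}m,\quad V(y)\leq60\sqrt{mV(x)},\quad\|y-x\|_{1}\leq20V(x),
\end{equation}
where $C_{0}$ is a universal constant. We obtain $y$ by sampling a vertex and then correcting the sampling error by a short move into the cube.

Let $\epsilon$ have independent coordinates with means $x_{i}$. Put
\[\xi=g(\epsilon)-g(x),\qquad q_{i}=\tfrac{1}{2}(1-x_{i}\epsilon_{i})\in[0,1],\qquad v_{i}=-2\epsilon_{i}\partial_{i}g(\epsilon).\]
Thus $v_{i}$ is the change in $g$ when $\epsilon_{i}$ is flipped. Let $\mu=21600\,m$. For $\alpha\in\R^{m}$, put
\[t_{i}=\max(0,-\langle\alpha,v_{i}\rangle),\qquad Z_{\alpha}=\sum_{i}q_{i}t_{i}^{2},\qquad\Phi(\alpha)=Z_{\alpha}+\mu\|\alpha\|^{2}.\]
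For either value of $\epsilon_{i}$, its probability times $q_{i}$ equals $(1-x_{i}^{2})/4$. Together with the Efron--Stein inequality, this gives
\begin{equation}\label{ES}
\E_{x}Z_{\alpha}=\sum_{i}(1-x_{i}^{2})\,\E_{x}\langle\alpha,\partial_{i}g\rangle^{2}\geq\E_{x}\langle\alpha,\xi\rangle^{2}.
\end{equation}
In particular, $\|\alpha\|_{*}=(\E_{x}\Phi(\alpha))^{1/2}$ is a norm induced by an inner product.

We show that $\Phi(\alpha)$ is concentrated. Suppose that $\|\alpha\|=1$, so that $t_{i}\leq2$. The symmetric matrix with entries $h_{ij}=\|\partial_{i}\partial_{j}g(\epsilon)\|$ has row sums at most $1$, and hence norm at most $1$. Flipping $\epsilon_{j}$ changes $t_{i}$, for $i\neq j$, by at most $4h_{ij}$. So it decreases $Z_{\alpha}$ by at most
\[2q_{j}t_{j}+8\sum_{i}h_{ij}q_{i}t_{i}.\]
Each of these $n$ numbers is at most $20$, and the sum of their squares is at most $100\sum_{i}q_{i}^{2}t_{i}^{2}\leq100Z_{\alpha}$. Remark \ref{remMaurer}, applied to $Z_{\alpha}/20$ with $a=5$, bounds the probability that $|Z_{\alpha}-\E_{x}Z_{\alpha}|>t$ by $2\exp(-t^{2}/(200\E_{x}Z_{\alpha}+100t))$. Taking $t=\frac{1}{4}(\E_{x}Z_{\alpha}+\mu)$, we get
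\[\mathbb{P}\Big(\big|\Phi(\alpha)-\|\alpha\|_{*}^{2}\big|>\tfrac{1}{4}\|\alpha\|_{*}^{2}\Big)\leq2e^{-\mu/3600}=2e^{-6m}.\]
By homogeneity, this holds for every $\alpha$.

The unit sphere of $\|\cdot\|_{*}$ has a $\frac{1}{8}$-net, in the same norm, with at most $17^{m}$ points. With probability at least $0.9$, we have $\frac{3}{4}\leq\sqrt{\Phi}\leq\frac{5}{4}$ on the net. Since $\sqrt{\Phi}$ is subadditive and positively homogeneous, its maximum on the sphere is then at most $\frac{5}{4}\cdot\frac{8}{7}=\frac{10}{7}$, and its minimum is at least $\frac{3}{4}-\frac{1}{8}\cdot\frac{10}{7}>\frac{1}{2}$. Summing (\ref{ES}) over an orthonormal basis for $\|\cdot\|_{*}$ shows that the squared dual norm of $\xi$ has mean at most $m$. Also $\E_{x}\sum_{i}q_{i}=V(x)/2$. By Markov's inequality, we can therefore fix $\epsilon$ such that, for all $\alpha$,
\begin{equation}\label{good}
\|\alpha\|_{*}\leq2\sqrt{\Phi(\alpha)},\qquad\langle\alpha,\xi\rangle\leq\sqrt{10m}\,\|\alpha\|_{*},\qquad\sum_{i}q_{i}\leq5V(x).
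\end{equation}

Let $\alpha$ minimize the coercive, continuously differentiable function $\Phi(\alpha)-2\langle\alpha,\xi\rangle$. Put $c_{i}=q_{i}t_{i}$. The gradient vanishes at $\alpha$, so
\begin{equation}\label{crit}
\xi+\sum_{i}c_{i}v_{i}=\mu\alpha.
\end{equation}
Taking the inner product with $\alpha$ gives $\Phi(\alpha)=\langle\alpha,\xi\rangle$, and so $\Phi(\alpha)\leq40m$ by (\ref{good}). Hence $\|\alpha\|\leq\frac{1}{2}$ and $0\leq c_{i}\leq q_{i}\leq1$. Define $y\in[-1,1]^{n}$ by $y_{i}=(1-2c_{i})\epsilon_{i}$. The bounds (\ref{smooth}) hold throughout $[-1,1]^{n}$, so by Taylor's formula,
\[\Big\|g(y)-g(\epsilon)-\sum_{i}c_{i}v_{i}\Big\|\leq\tfrac{1}{2}\|y-\epsilon\|^{2}=2\sum_{i}c_{i}^{2}\leq2Z_{\alpha}\leq80m.\]
With (\ref{crit}), this gives $\|g(y)-g(x)\|\leq\mu/2+80m$. Moreover,
\[V(y)\leq4\sum_{i}c_{i}\leq4\Big(Z_{\alpha}\sum_{i}q_{i}\Big)^{1/2}\leq60\sqrt{mV(x)},\]
and $\|y-x\|_{1}\leq2\sum_{i}c_{i}+2\sum_{i}q_{i}\leq20V(x)$. This proves (\ref{claim}).

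We now turn to $f_{\zeta}$. Choose $r>0$ such that the closed $2r$-neighborhood $K'$ of $K$ lies in $\Omega$. Cover $K$ by discs of radius $r/2$ with centers $a_{1},\ldots,a_{\ell}\in K$. For $u$ holomorphic on $\Omega$, let $\widehat{u}\in\ell^{2}$ list the real and imaginary parts of the numbers $r^{p}u^{(p)}(a_{l})/p!$, for $l\in[\ell]$ and $p\geq0$, in order of increasing $p$. Summing the Taylor series gives $\|u\|_{K}\leq2\|\widehat{u}\|$. By Cauchy's estimates, these numbers have absolute value at most $2^{-p}\|u\|_{K'}$. So there is $c>0$ such that for every $m\geq0$, the part of $\widehat{u}$ after its first $m$ coordinates has norm at most $Ce^{-cm}\|u\|_{K'}$.

Applying (ii) with $S=\{i,j\}$ and both signs flipped gives $|\partial_{i}\partial_{j}f_{\zeta}(\epsilon)|\leq w_{ij}(\zeta,\epsilon)^{2}$. By (\ref{mean}) and (i), it follows that
\[\sum_{j}\sup_{\zeta\in K'}|\partial_{i}\partial_{j}f_{\zeta}(\epsilon)|\leq C.\]
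Define $g(\epsilon)=\widehat{u}/C_{1}$, where $u(\zeta)=f_{\zeta}(\epsilon)$. If $C_{1}$ is large enough, then $g$ satisfies (\ref{smooth}) in $\ell^{2}$, and the part of $\partial_{i}g$ after its first $m$ coordinates has norm at most $e^{-cm}$.

Suppose that $V(x)\geq V_{0}$, where $V_{0}$ is a large constant. Apply (\ref{claim}) to the first $m=\lceil c^{-1}\log V(x)\rceil$ coordinates of $g$. The remaining part of $g$ changes by at most $e^{-cm}\|y-x\|_{1}\leq20$. Thus
\[\|g(y)-g(x)\|\leq C\log V(x)\quad\text{and}\quad V(y)\leq V(x)^{2/3}.\]
Start from $x=0$, where $V(x)=n$, and repeat until $V(x)<V_{0}$. The total change in $g$ is at most $C\sum_{t\geq0}(2/3)^{t}\log n$. A vertex $\epsilon$ nearest to the last point $x$ satisfies $\|\epsilon-x\|_{1}\leq V(x)<V_{0}$. Hence $\|g(\epsilon)-g(0)\|\leq3C\log n+V_{0}$, and the theorem follows.
\end{proof}

\begin{example}\label{exmatrix}
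In Example \ref{exgraph}, we verified (i) and (ii) for every real symmetric $A$. Taking $J=\R$ and fixing $\lambda>0$, we get from Theorem \ref{thm2} the error $O((\log n)/n)$ on any given compact subset of $\C\setminus\R$, uniformly in $A$. Taking $J=[-1,1]$ and $\lambda=1$, we get the upper bound in (\ref{log}).

For the lower bound, we use about $\log n$ blocks. Matching the odd moments forces the signs in each block to be unusually well balanced, and this spoils the fourth moment.

Let $n$ be large and let $q$ be the least power of $5$ with $q\geq\sqrt{n}$. Since $q$ is a prime power congruent to $1$ modulo $4$, Paley's construction \cite{Paley} gives a symmetric matrix $U$ of order $q+1$, with zero diagonal and all other entries $\pm q^{-1/2}$, such that $U^{2}=I$. Let $m=\lfloor\frac{1}{50}\log n\rfloor$ and $a_{l}=l/(m+1)$ for $l=0,\ldots,m$. Define
\[A=0\oplus a_{1}U\oplus\cdots\oplus a_{m}U,\]
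where the zero block has order $n-m(q+1)$. Fix any $\epsilon$, and let $s_{0},\ldots,s_{m}$ be the sums of its coordinates over the blocks. For a function $h$, put
\[\nu(h)=\Tr h(A+D_{\epsilon})-\E\Tr h(A+D).\]
Let $\delta$ be the maximum of $|\nu((\,\cdot-z)^{-1})|$ over $|z|=3$. By Cauchy's formula, every polynomial $h$ satisfies
\begin{equation}\label{cauchy}
|\nu(h)|\leq3\delta\max_{|z|=3}|h(z)|.
\end{equation}

Let $D'$ be a diagonal sign matrix of order $q+1$ with trace $s$. A cyclic word of odd length at least $3$ in the involutions $U$ and $D'$ has two equal adjacent letters, which cancel. So a word of odd length has trace $s$ if $U$ occurs an even number of times, and trace $\Tr U=0$ otherwise. Expanding $(aU+D')^{r}$ for odd $r$, we find that its trace is $\frac{s}{2}((1+a)^{r}+(1-a)^{r})$. Thus, for odd polynomials $h$,
\begin{equation}\label{odd}
\nu(h)=\frac{1}{2}\sum_{l=0}^{m}s_{l}\big(h(1+a_{l})+h(1-a_{l})\big).
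\end{equation}
Next, $(aU+D')^{2}=(1+a^{2})I+a(UD'+D'U)$, while $\Tr(UD')=0$ and $\Tr[(UD')^{2}]=(s^{2}-q-1)/q$. Therefore
\begin{equation}\label{four}
\nu(z^{4})=\frac{2}{q}\sum_{l=1}^{m}a_{l}^{2}(s_{l}^{2}-q-1).
\end{equation}

Fix $l\in[m]$. Among the $4m+3$ nodes $j/(m+1)$, $|j|\leq2m+1$, let $L$ be the Lagrange polynomial that equals $1$ at $1+a_{l}$ and $0$ at the others. For $|z|=3$,
\[|L(z)|\leq\frac{(5(m+1))^{4m+2}}{((2m+1)!)^{2}}\leq(5e)^{4m+2}.\]
For $h(z)=L(z)-L(-z)$, formula (\ref{odd}) gives $\nu(h)=s_{l}/2$. So by (\ref{cauchy}),
\[|s_{l}|\leq12(5e)^{4m+2}\delta\leq Cn^{0.21}\delta.\]
If $\delta\leq m$, it follows for large $n$ that $s_{l}^{2}\leq q/2$ for all $l\in[m]$. Then (\ref{four}) gives $\nu(z^{4})\leq-\sum_{l}a_{l}^{2}\leq-m/4$, whereas (\ref{cauchy}) gives $|\nu(z^{4})|\leq243\delta$. So in all cases $\delta\geq m/972$. This completes the proof of (\ref{log}).

Note that $A+I$ has spectrum in $[0,2]$ and has the same error on the circle $|z-1|=3$. By Example \ref{exgraph}, the error on this circle can be made $O(1/n)$ for every weighted graph with $\|\Delta\|\leq2$. So positive semidefiniteness is not enough, and (iii) cannot be omitted from Theorem \ref{thm1}.
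\end{example}

For finitely many functions, a bound on the Fourier coefficients can take the place of all assumptions on second differences.

\begin{theorem}\label{thm3}
Let $\|\cdot\|$ be a norm on $\R^{m}$ and let $f(\epsilon)=\sum_{S\subset[n]}a_{S}\prod_{i\in S}\epsilon_{i}$, where $a_{S}\in\R^{m}$. Suppose that $\sum_{S\ni i}\|a_{S}\|\leq\beta$ for all $i\in[n]$. Then there exists $\epsilon\in\{-1,1\}^{n}$ such that
\[\|f(\epsilon)-\E f\|\leq m\beta(2+\log n).\]
\end{theorem}

\begin{proof}
We visit the indices one at a time. Each visited index $i$ receives a fixed vector $v_{i}$ and a value $x_{i}\in[-1,1]$, which is not changed once it equals $\pm1$. We keep $\sum x_{i}v_{i}=0$, with at most $m$ visited indices fractional.

Say that an unvisited index $j$ \emph{completes} $S$ if it is the only unvisited element of $S$. Call such a set \emph{bad} if it contains a visited fractional index, and \emph{good} otherwise. The bad sets have total weight $\sum\|a_{S}\|\leq m\beta$, and each is completed by just one index. So if $k$ indices are unvisited, there is one, $j$, such that the bad sets completed by $j$ have total weight at most $m\beta/k$. Visit $j$, discard these sets, and put
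\[x_{j}=0,\qquad v_{j}=\sum_{S}a_{S}\prod_{i\in S\setminus\{j\}}x_{i},\]
where the sum is over the good sets completed by $j$. If $m+1$ visited indices are now fractional, move their values along a linear dependence among their vectors until one reaches $\pm1$.

When all indices have been visited, let $\epsilon$ be a vertex nearest to $x$. The nonempty sets that were not discarded contribute $\sum_{j}\epsilon_{j}v_{j}=\sum_{j}(\epsilon_{j}-x_{j})v_{j}$ to $f(\epsilon)$. This has norm at most $m\beta$, since $\|v_{j}\|\leq\beta$. The discarded sets contribute at most $m\beta\sum_{k=1}^{n}1/k$ in norm. As $\E f=a_{\emptyset}$, the result follows.
\end{proof}

\begin{example}\label{exfourier}
Suppose that $f_{1},\ldots,f_{m}$ satisfy (\ref{lip}) and have nonnegative Fourier coefficients. By (\ref{lip}) at $(1,\ldots,1)$, the coefficients of $f_{l}$ on the sets containing a given index sum to at most $c/(2n)$. Theorem \ref{thm3}, with the $\ell^{1}$ norm and $\beta=cm/(2n)$, gives a point $\epsilon$ such that
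\[\sum_{l=1}^{m}|f_{l}(\epsilon)-\E f_{l}|\leq\frac{cm^{2}(2+\log n)}{2n}.\]
The two functions in the first paragraph of this paper show that such a bound fails without the assumption on the Fourier coefficients.
\end{example}

\end{document}
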